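# The Memory Cost of Hiding Schedule Consumption

Claude

*Autonomous unpublished manuscript*

### A Tight Lower Bound for Private Loops under an Oblivious Adversary

**Abstract.** An oblivious adversary writes its choices on a tape in advance, yet it can exploit a secret that affects how much of the tape a program consumes. Oblivious Probabilistic Outcome Logic therefore preserves privacy across a case split only for commands with constant consumption. The weakest condition that could replace this one asks that consumption have the same *distribution* for every secret. We determine how much memory that condition costs.

An almost surely terminating program with $b$ bits of state and $M$ possible secrets can be made exactly private with $Mb+\log M$ bits, by running it on all secrets in lockstep. We prove that this is optimal up to a constant factor. For all large $M$ and all $b\ge 100\log M$, we construct a program with polynomial expected consumption whose terminating, exactly private implementations all need $\Omega(Mb)$ bits. An implementation may be arbitrary, provided that on each secret and tape it returns only results that the original can return there. For $b=\Theta(\log M)$, the number of bits grows exponentially. In contrast, $2b$ bits suffice for programs with finitely many choices that terminate from every state against an adaptive adversary.

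## 1 Introduction

Chen, Zilberstein, Myers, and Silva [7] model an oblivious adversary as a fixed tape, from which each nondeterministic choice takes the next entry. The adversary sees no random outcomes, but the position in the tape is a side channel. If two values of a secret lead to different positions, later choices can be correlated with the secret.

Their Oblivious Probabilistic Outcome Logic (OPOL) controls this channel by marking each source of randomness as private or leaked. The rules Prob-Safe and Priv-Split1 let a command depend on a private value if it consumes a constant number of entries. No loop whose body consults the adversary passes this syntactic test. Chen et al. observe that privacy really requires only equal distributions of consumption, and they choose the simpler test to spare the user the bookkeeping.

One could hope to go further by relaxing the test and rewriting each loop so that it passes. We show that such a rewriting always exists for terminating finite-state programs, but that it can require exponentially more memory. The obstruction is semantic, so stronger proof rules cannot remove it. Logarithms are to base two, and the constructions below preserve the distribution of results on every tape.

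**A Tight Memory Bound.** Running a $b$-bit program on all $M$ secrets hides the real one, using $Mb+\log M$ bits (Section 4). Our main theorem gives a matching $\Omega(Mb)$ lower bound for large $M$ and $b\ge100\log M$ (Section 5). It covers implementations with unlimited code, randomness, and running time, and with free access to the tape index. Beyond termination and exact privacy, it assumes only that they never return a result that is impossible for the original on the same secret and tape.

**Approximate Privacy.** Exactness matters, since waiting for a distant deadline makes the leak small with little memory. The same proof shows that such waiting is unavoidable. Below the memory bound, an implementation with leakage $\varepsilon$ must, on some tape and with probability at least $\frac12$, consume $\log(1/\varepsilon)-O(M^2b)$ entries.

**The Role of Obliviousness.** If termination follows from a rank of height $H$ on individual states, exact privacy costs only $\log(H+1)$ extra bits (Section 4). The blow-up is therefore confined to programs without such a rank, whose termination depends on obliviousness.

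Section 2 explains the ideas and Section 3 fixes the model. Section 6 draws consequences for the logic, and Section 7 discusses related work. Auxiliary proofs are in the appendix.

## 2 Overview

### 2.1 Running Every Secret

Suppose a loop starts from a secret $p$ and consumes a random number $N_p$ of entries. If $N_p$ is unbounded, the loop cannot be padded to a constant. We can instead run one copy for each possible secret, give every tape entry to all copies, and stop when the last copy stops. We then return the result of copy $p$. The consumption is $\max_q N_q$, whose distribution does not involve $p$.

Running the copies one after another would save memory, but it would change the meaning of the program. Each secret would read a different part of the tape, so the adversary's answers could depend on the secret during the run itself. We therefore compare programs tape by tape.

### 2.2 Why There Is No Shortcut

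Lockstep execution looks wasteful, and there are three natural ways to improve it. Our hard program blocks each of them.

1. *Stop on a fixed lucky event.* If some run of lucky coins forces termination on every tape, we can wait for it. Our program halts by finding a vertex of even degree in a graph chosen by the adversary. Such a vertex exists by the handshake lemma, but no small part of the graph guarantees one.
2. *Let the secrets take turns.* We might simulate a different secret in each round. In our program the secret determines a position that the adversary keeps moving. A simulation that ignores a secret loses track of it.
3. *Compress the copies.* The graph and the moves are encoded by equality tests between long labels, which resist exact compression.

The proof turns these intuitions into a linear identity. For any small implementation we find one real tape whose effect is a *signed* combination of the effects of other tapes. The terms fall into groups, and in each group some secret has total halting weight zero. Privacy transfers that zero to every secret. Hence the implementation never halts on the real tape.

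## 3 Machines and Leakage

A tape is a function $s:\mathbb N\to\mathbb N$. We charge a program only for what it remembers from one entry to the next.

**Definition 3.1 (Machine).** A machine consists of:

- a finite state set $Q$, with some states designated *final* and labeled by *results*;
- an initial distribution $\alpha_p$ on $Q$ for each of finitely many secrets $p$;
- a stochastic matrix $K_{i,a}$ on $Q$ for each index $i$ and entry $a$, under which final states are absorbing.

On tape $s$, the machine applies $K_{0,s(0)},K_{1,s(1)},\ldots$ in order. Its *consumption* $N\in\mathbb N\cup\{\infty\}$ is the number of steps taken to reach a final state. Its *memory* is $\log|Q|$. It is *clockless* if $K_{i,a}$ does not depend on $i$.

A finite-state command of [7] defines a clockless machine. Its states are the configurations in which it is about to make an adversarial choice, its final memories, and a non-final sink for runs that diverge between choices. The result is the value of a designated variable.

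**Definition 3.2 (Termination and Privacy).** A machine *terminates* if $N<\infty$ almost surely for every secret and tape. Its *leakage* is the supremum, over tapes and pairs of secrets, of the total variation distance between the two distributions of $N$. It is *private* if its leakage is zero.

**Definition 3.3 (Implementations).** A machine $C'$ is *equivalent* to $C$ if both have the same distribution of results for every secret and tape. It is *faithful* to $C$ if, for every secret and tape, each result with positive probability under $C'$ has positive probability under $C$.

Equivalence implies faithfulness. Our upper bounds achieve equivalence, while our lower bound assumes only faithfulness.

## 4 Closing the Leak

The following two constructions use standard ideas and serve as benchmarks. Both are proved in Appendix A, and both keep clockless machines clockless.

**Proposition 4.1 (Lockstep Execution).** *A terminating machine with $M$ secrets and memory $b$ has a terminating, private equivalent with memory $Mb+\log M$. The worst-case expected consumption grows by a factor of at most $M$.*

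A *state rank of height $H$* is a function $Q\to\{0,\ldots,H\}$ that vanishes exactly on the final states and has the following property. For some $\delta>0$, every step from a non-final state, on every entry, lowers the rank with probability at least $\delta$.

**Proposition 4.2 (State Ranks).** *A machine with memory $b$ and a state rank of height $H$ has a terminating, private equivalent with memory at most $b+\log(H+1)$. In particular, memory $2b$ suffices for a clockless machine with finitely many distinct transition matrices that terminates almost surely from every state against every adaptive adversary.*

## 5 The Lower Bound

**Theorem 5.1 (Cost of Privacy).** *There is a constant $M_0$ such that, for all integers $M\ge M_0$ and $b\ge100\log M$, there are a clockless machine $C$ and an integer $1\le L\le M^2b$ with the following properties.*

1. *$C$ has $M$ secrets, memory at most $b$, and only binary choices. Its expected consumption is at most $M^3b$ for every secret and tape.*
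2. *Let $C'$ be any machine that is faithful to $C$, has memory at most $Mb/1300$, and has leakage at most $\varepsilon$. Then there is a tape on which, for every secret and every integer $R\ge1$, the consumption of $C'$ satisfies*
$$\Pr[N\le RL]\ \le\ 2^{RL}\,\varepsilon .$$

*In particular, every terminating, private machine faithful to $C$ has memory greater than $Mb/1300$.*

Together with Proposition 4.1, the theorem shows that the worst-case memory needed for exact privacy is $\Theta(Mb)$ in this range. For $b=\lceil100\log M\rceil$, it is $2^{\Theta(b)}$ bits.

### 5.1 The Hard Program

Let $n$ be the largest odd integer with $n\le M$. For a set $W$ of vertices in a graph, let $\partial W$ be the set of edges with exactly one endpoint in $W$. Bollobás's bound for random regular graphs [6] implies that, for all sufficiently large $n$, there is an 8-regular graph $(V,E)$ on $n$ vertices with

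$$|\partial W|\ge|W|\qquad\text{whenever } |W|\le n/2. \tag{1}$$

This is the only external result that the theorem uses. Choose $M_0\ge17$ large enough for such a graph to exist, and set

$$J=V\times\bigl(E\sqcup\{1,\ldots,8\}\bigr),\qquad m=|J|=n(4n+8),$$
$$k=\lfloor b/18\rfloor,\qquad L=2mk,\qquad d=\lfloor n/16\rfloor\ge1 .$$

We have $m\le5n^2$, $n\ge16M/17$, and $k\ge\max\{b/19,\ 4\log M+5\}$. Consequently,

$$2^k\ge m^2,\qquad L\le M^2b,\qquad nk/64\ge Mb/1300. \tag{2}$$

**Rounds.** The program reads each entry modulo 2, in rounds of $L$ entries. Let $X=(\{0,1\}^k)^J$. A round is a pair $(x,y)\in X\times X$, with all of $x$ written before $y$. Its *pattern* $z(x,y)\in\{0,1\}^J$ has $z_j=1$ exactly when the labels $x_j$ and $y_j$ differ.

*Block* $p\in V$ of a pattern consists of the edge bits $z_{p,e}$ for $e\in E$ and the move bits $z_{p,1},\ldots,z_{p,8}$.

- A vertex $v$ is *even* or *odd in block $p$* according to the parity of $\sum_{e\ni v}z_{p,e}$.
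- The pattern *moves* $p$ to its $i$th neighbor, for the least $i$ with $z_{p,i}=1$. If there is no such $i$, it moves $p$ to itself.

**The program.** The secrets are the vertices of $V$, with one duplicated if $M$ is even. The machine $C$ is:

```
p := secret
repeat forever
    sample v uniformly from V
    read one round (x, y) from the tape
    if v is even in block p, return v
    p := the vertex to which z(x, y) moves p
```

Only 16 pattern bits matter in a round: eight edge bits at $v$ and eight move bits, all in block $p$. The program keeps a $k$-bit register for each, into which it XORs the two labels. It also stores $p$, $v$, and its place in the round. Since $n^2L\le m^2k/2\le2^{2k-1}$, it has at most $n^2L\,2^{16k}+n\le2^{18k}\le 2^b$ states.

The edge bits of any block describe a subgraph of $(V,E)$. That subgraph has an even number of vertices of odd degree, and $n$ is odd, so some vertex is even. Each round therefore returns with probability at least $1/n$, and the expected consumption is at most $nL\le M^3b$. This proves part 1 of the theorem.

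Termination depends on obliviousness, since an adversary that saw $v$ could always make it odd. Note also that the positions $p_1,p_2,\ldots$ in successive rounds are determined by the secret and the tape.

### 5.2 From Small Memory to Low Degree

We need two algebraic facts, proved in Appendix B. The first says that a small family of functions of $x$ can be reweighted into low-degree polynomials in the pattern, while their values at one real input are preserved.

**Lemma 5.2 (Degree Reduction).** *Let $\mathcal U$ be a set of real functions on $X$ with $|\mathcal U|\binom m{d+1}<2^{k(d+1)}$. There are $y\in X$ and $w:X\to[-1,1]$ with $w(y)=1$ such that, for every $u\in\mathcal U$, the function*
$$\tilde u(z)=\sum_{x\,:\,z(x,y)=z}w(x)\,u(x)$$
*is a multilinear polynomial of degree at most $d$ on $\{0,1\}^J$. In particular, $\tilde u(0)=u(y)$.*

The second says that polynomials of degree $d$ cannot detect the handshake lemma. It is the standard construction behind degree lower bounds for Tseitin formulas [10].

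**Lemma 5.3 (Local Consistency).** *There are functions $\rho_v:\{0,1\}^E\to[-1,1]$, for $v\in V$, such that:*

1. *$\rho_v(z)=0$ unless $\sum_{e\ni v}z_e$ is odd;*
2. *$\sum_z\rho_v(z)=1$;*
3. *for every polynomial $f$ of degree at most $d$, the sum $\sum_z\rho_v(z)f(z)$ does not depend on $v$.*

Now fix $C'$ as in the theorem. Let $A_r(x)$ be its transition matrix for reading $x$ in the first half of round $r$. Let $B_r(y)$ be its matrix for reading $y$ in the second half.

By (2), $C'$ has at most $2^{nk/64}$ states. Thus $A_r$ has at most $2^{nk/32}<2^{k(d+1)/2}$ entries, each a function on $X$. Also $\binom m{d+1}\le m^{d+1}\le2^{k(d+1)/2}$. Lemma 5.2 applies to these entries and yields $y_r$ and $w_r$. The tape promised by the theorem is

$$s^*=y_1y_1\,y_2y_2\,y_3y_3\cdots .$$

### 5.3 Planned Rounds

A *plan* $(U,g)$ consists of a set $U\subseteq V$ and a map $g$ that sends each $p\in U$ to itself or a neighbor. We also write $g$ for its restrictions. A round *follows the plan for $v$* if, for every $p\in U$, the vertex $v$ is odd in block $p$ and the pattern moves $p$ to $g(p)$.

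No real round follows a nonempty plan for all $v$ at once. For the small machine $C'$, however, a single matrix behaves like such a round.

**Lemma 5.4 (Planned Rounds).** *For every $r$ and every plan $(U,g)$ there is a matrix $T_r[U,g]$, such that the following hold.*

1. *For each $v\in V$ there is $\theta:X\to[-1,1]$ with*
$$T_r[U,g]=\sum_x\theta(x)\,A_r(x)B_r(y_r),$$
*where $\theta(x)\ne0$ only if $(x,y_r)$ follows the plan for $v$.*
2. *The $r$th round of $s^*$ satisfies*
$$A_r(y_r)B_r(y_r)=\sum_{\substack{Z\subseteq Y\subseteq U\\|Y|\le d}}(-1)^{|Y\setminus Z|}\;T_r[U\setminus Z,g].$$

The proof is in Appendix B. The sum in part 2 has at most $3^n$ terms, and each term gives up at most $d$ positions of the plan. Expansion lets us recover those positions in every round.

### 5.4 Proof of Theorem 5.1

Fix $R$. Let $f_v$ be the indicator column vector of the final states of $C'$ with result $v$, and let $f=\sum_{v\in V}f_v$. By faithfulness, no other result occurs. On the tape $s^*$, a secret $q$ therefore has

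$$\Pr[N\le RL]=\alpha_q\,A_1(y_1)B_1(y_1)\cdots A_R(y_R)B_R(y_R)\,f. \tag{3}$$

**Expanding the product.** For any set of at least $8d$ vertices, at least $9d$ vertices lie within distance one of it. Indeed, a subset of size exactly $8d\le n/2$ has at least $8d$ boundary edges by (1), and these reach at least $d$ outside vertices.

We expand (3) from the last round to the first, starting with $U_{R+1}=V$. Suppose the current term has $|U_{r+1}|\ge8d$. Let $U$ be the set of vertices within distance one of $U_{r+1}$, and choose a plan $(U,g_r)$ with $g_r(U)\subseteq U_{r+1}$. Replace the factor for round $r$ using Lemma 5.4(2). Each new term has a set $U_r=U\setminus Z$ of size at least $9d-d=8d$, so the process continues.

The matrix product in (3) thus becomes a sum, with signs $\pm1$, of at most $3^{nR}$ products

$$\Pi=T_1[U_1,g_1]\cdots T_R[U_R,g_R],\qquad U_1\ne\emptyset,\quad g_r(U_r)\subseteq U_{r+1}.$$

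**Each product has a secret with halting weight zero.** Fix such a $\Pi$, a secret $p\in U_1$, and a vertex $v$. Expand every factor by Lemma 5.4(1) for this $v$. Then $\alpha_p\Pi f_v$ is a linear combination of probabilities that $C'$, with secret $p$, returns $v$ within a tape prefix of $R$ rounds. In each prefix with a nonzero coefficient, every round follows its plan for $v$.

On such a prefix the positions of $C$ satisfy $p_r\in U_r$, so $v$ is odd in block $p_r$ in every round. Extend the prefix to a tape on which $v$ is odd in every block of every later round, by making the labels differ on exactly one edge at $v$. On that tape, $C$ with secret $p$ never returns $v$. By faithfulness, neither does $C'$. All the probabilities in the linear combination vanish, and so $\alpha_p\Pi f_v=0$.

The matrix $\Pi$ is the same for every $v$. Summing over $v$ gives $\alpha_p\Pi f=0$.

**Small leakage transfers the zero.** For any secret $q$, we now have $\alpha_q\Pi f=(\alpha_q-\alpha_p)\Pi f$. Expand by Lemma 5.4(1) once more, for an arbitrary $v$. There are at most $|X|^R=2^{mkR}$ terms, each with a coefficient in $[-1,1]$. Each coefficient multiplies the difference in $\Pr[N\le RL]$ between secrets $q$ and $p$ on a real tape prefix, which has absolute value at most $\varepsilon$. Hence $|\alpha_q\Pi f|\le2^{mkR}\varepsilon$.

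Summing over the products, and using $3^n\le2^{mk}$, gives

$$\Pr[N\le RL]\le3^{nR}\,2^{mkR}\,\varepsilon\le2^{RL}\varepsilon .$$

The tape $s^*$ does not depend on $R$. If $\varepsilon=0$, then $C'$ halts on it with probability zero, so $C'$ does not terminate. ∎

## 6 Consequences for the Logic

### 6.1 Relaxing Constant Consumption

Let $C$ be the program of Theorem 5.1. Let $C'$ be a finite-state command that holds its secret in a read-only variable $h$, and let $P$ fix the initial values of its other variables. Consider the OPOL triple saying that $h$ stays private:

$$\bigl\langle\, h\overset{\mathsf{priv}}{\sim}\mathbf{unif}(1,M)\ *\ \lceil P\rceil\,\bigr\rangle\ \ C'\ \ \bigl\langle\, h\overset{\mathsf{priv}}{\sim}\mathbf{unif}(1,M)\,\bigr\rangle .$$

**Corollary 6.1.** *If $C'$ is faithful to $C$ and this triple is valid, then $C'$ has memory greater than $Mb/1300$.*

*Proof.* Apply validity with the empty frame, uniform $h$, and initial index zero. Validity includes almost sure termination on every tape. The postcondition gives the final index the same distribution for each value of $h$. So $C'$ terminates and is private, and Theorem 5.1 applies. ∎

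The corollary concerns validity, so it applies to every sound replacement for the constant-consumption premise.

### 6.2 Approximate Privacy

For $0<\varepsilon<1$, let the hard program hold its result until the end of round $\lceil n\ln(1/\varepsilon)\rceil$ if it finishes earlier. Every secret then consumes exactly that many rounds with probability at least $1-\varepsilon$. The leakage is at most $\varepsilon$, and the expected consumption is $O(M^3b\,(1+\log(1/\varepsilon)))$. A clockless version needs only $O(b+\log\log(4/\varepsilon))$ bits.

The logarithmic dependence of consumption on $1/\varepsilon$ is necessary for faithful machines with memory at most $Mb/1300$. Take the largest integer $R$ with $RL\le\log(1/\varepsilon)-1$. Theorem 5.1 gives a tape on which

$$\Pr\bigl[N>\log(1/\varepsilon)-L-1\bigr]\ge\tfrac12 ,$$

where the case $R<1$ is trivial. Lockstep execution, with its larger memory, attains leakage zero at expected consumption at most $M^4b$.

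### 6.3 Secrets Produced by a Loop

Our upper bounds protect a secret that exists before the loop starts. A loop's *result* may be impossible to protect with any amount of memory. The two-party leader election of [7] is an example. In each round, the tape selects Alice or Bob, who moves a counter one step in their own favor with probability $\frac12$. The counter starts at $0$ and the protocol stops at $\pm2$.

**Proposition 6.2.** *No terminating machine equivalent to this protocol, even with infinitely many states, has a result that is independent of its consumption on every tape.*

*Proof.* On the tape that always selects Alice, she wins almost surely. Choose $t$ with $\Pr[N=t]>0$ on that tape, and change all entries after the first $t$ to Bob. On the new tape, $N=t$ still has positive probability, and Alice still wins almost surely given that event. Independence would make her win almost surely. But the protocol elects Bob on this tape with probability at least $2^{-t}$. ∎

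## 7 Related Work

The tape semantics, the private modality, and the equal-distribution condition studied here come from Chen et al. [7]. They do not consider transforming programs to meet that condition.

Balancing branches with dummy computation goes back to Agat [1], whose transformation excludes loops with secret guards. Proposition 4.1 applies the same idea to whole runs. It resembles secure multi-execution [9], which runs one copy per security level. The closest lower bound we know is due to Algehed and Flanagan [2], who show that black-box transparent enforcement of noninterference takes time exponential in the number of principals. Our bound concerns memory and exact equality of distributions. It holds even for an implementation designed for the particular program.

Askarov, Zhang, and Myers [3] bound timing leakage by delaying outputs. Ben Dov et al. [5] study samplers whose running time is exactly independent of their output, which is the requirement in Proposition 6.2. Mohamed and Al-Kuwari [12] prove delay lower bounds for hiding stopping times by padding. We know of no earlier memory lower bound for making consumption independent of a secret. Proposition 4.2 combines the variants of McIver and Morgan [11] with the splitting technique for Markov chains [4, 13].

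Our algebraic tools come from proof complexity. Lemma 5.3 follows Grigoriev [10]. Lemma 5.2 is an elementary one-way variant of the lifting theorems from polynomial degree to matrix rank [14, 15], which de Rezende et al. [8] extended to equality gadgets. Our variant preserves the value at one real input, and so produces an actual nonterminating tape. The planned-round expansion extends the argument to unboundedly many rounds, and to consumption distributions that may depend arbitrarily on the tape.

## 8 Conclusion

Equal distributions of consumption can be achieved for every terminating finite-state program. For large $M$ and $b\ge100\log M$, the worst-case memory cost is, up to a constant factor, that of running the program on every secret. State ranks avoid this cost, and so does a small amount of leakage. This suggests that an extension of OPOL to private loops should include an approximate form of privacy.

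Two quantitative questions remain open. One is the optimal constant in $\Theta(Mb)$. The other is the optimal dependence on $M$ and $b$ of the consumption needed for leakage $\varepsilon$ with small memory.

# Appendix

## A Proofs of the Upper Bounds

**Proof of Proposition 4.1.** The new state consists of the real secret $p$ and one state of the original machine for each of the $M$ secrets. The copies start from their own initial distributions and evolve with independent randomness on the same entries. The state is final when every copy is final, and its result is that of copy $p$.

Copy $p$ has the law of the original run, which gives equivalence. The consumption is $\max_qN_q$, whose distribution is the same for every $p$. Termination and the bound on the expectation follow from $\max_qN_q\le\sum_qN_q$. ∎

**Proof of Proposition 4.2.** We may assume $\delta<1$. Write each transition distribution $\kappa$ from a non-final state as

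$$\kappa=\delta\,\kappa^{\downarrow}+(1-\delta)\,\kappa',$$

where $\kappa^\downarrow$ is $\kappa$ conditioned on lowering the rank. Since $\kappa\ge\delta\kappa^\downarrow$ pointwise, $\kappa'$ is a distribution.

At each step, flip a fresh coin with heads probability $\delta$. Use $\kappa^\downarrow$ on heads and $\kappa'$ on tails. Once the simulated state is final, leave it unchanged but keep flipping. Count consecutive heads, and halt with the simulated result when the count reaches $H$.

After $H$ consecutive heads the rank is zero, so that result exists. The simulated run has its original law, which gives equivalence. The halting time is almost surely finite and depends only on the coins, which gives termination and privacy. The state set is contained in $Q\times\{0,\ldots,H\}$.

For the last claim, let $Q_0$ be the set of final states. Obtain $Q_{j+1}$ by adding to $Q_j$ every state from which each entry leads into $Q_j$ with positive probability. If this sequence stabilized at a proper subset of $Q$, an adaptive adversary starting outside that subset could stay outside forever. So the sequence reaches $Q$ in fewer than $|Q|$ steps. Assign each state the least $j$ for which it lies in $Q_j$. This is a state rank of height less than $|Q|$, with $\delta$ the smallest positive transition probability. ∎

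## B Proofs of the Algebraic Lemmas

**Proof of Lemma 5.2.** Consider the following homogeneous linear equations in an unknown $\zeta:X\to\mathbb R$. For each $u\in\mathcal U$, each $S\subseteq J$ of size $d+1$, and each setting of the labels outside $S$, require

$$\sum_{x_S}\zeta(x)\,u(x)=0, \tag{4}$$

where the sum ranges over the labels in $S$. There are $|\mathcal U|\binom m{d+1}2^{k(m-d-1)}<2^{km}$ equations in $2^{km}$ unknowns, so there is a nonzero solution. Choose $y$ maximizing $|\zeta(y)|$, and scale so that $\zeta(y)=1$. Put $w(x)=(-1)^{|z(x,y)|}\zeta(x)$, where $|z|$ is the number of ones in $z$.

For $z\in\{0,1\}^J$, the product $\prod_j(\mathbf 1[x_j=y_j]-z_j)$ equals $(-1)^{|z|}$ if $z(x,y)=z$, and equals zero otherwise. Therefore

$$\tilde u(z)=\sum_x\zeta(x)u(x)\prod_{j\in J}\bigl(\mathbf 1[x_j=y_j]-z_j\bigr).$$

The right side is multilinear in $z$. Its coefficient of $\prod_{j\in S}z_j$ is

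$$(-1)^{|S|}\sum_{x\,:\,x_j=y_j\text{ for all }j\notin S}\zeta(x)u(x).$$

If $|S|>d$, summing first over any $d+1$ coordinates of $S$ gives zero by (4). Finally, the only $x$ with $z(x,y)=0$ is $y$, so $\tilde u(0)=u(y)$. ∎

**Proof of Lemma 5.3.** For $S\subseteq E$, let $\chi_S(z)=(-1)^{\sum_{e\in S}z_e}$. Define

$$\rho_v=2^{-|E|}\sum_{W\subseteq V\,:\,|W\setminus\{v\}|\le d}(-1)^{|W|}\chi_{\partial W}.$$

There are at most $2^n$ terms and $|E|=4n$, so $|\rho_v|\le1$. Pairing each $W\not\ni v$ with $W\cup\{v\}$ shows that $\rho_v$ has the factor $1-\chi_{\partial\{v\}}$. This proves part 1.

The functions $\chi_S$ with $|S|\le d$ span the polynomials of degree at most $d$. By orthogonality, $\sum_z\rho_v(z)\chi_S(z)$ is the sum of $(-1)^{|W|}$ over the sets $W$ in the definition that have $\partial W=S$. A set of size $d+1\le n/2$ has more than $d$ boundary edges by (1), so it does not contribute when $|S|\le d$. Hence

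$$\sum_z\rho_v(z)\chi_S(z)=\sum_{|W|\le d,\ \partial W=S}(-1)^{|W|}.$$

The right side does not depend on $v$, which proves part 3. For $S=\emptyset$, (1) leaves only $W=\emptyset$, which proves part 2. ∎

**Proof of Lemma 5.4.** Let

$$\tilde A_r(z)=\sum_{x\,:\,z(x,y_r)=z}w_r(x)A_r(x).$$

By Lemma 5.2, this is a matrix of polynomials of degree at most $d$, and $\tilde A_r(0)=A_r(y_r)$.

Given a plan $(U,g)$ and a vertex $v$, define a weight $\nu_p$ on the settings of each block $p$.

- If $p\notin U$, then $\nu_p$ is the indicator of the all-zero setting.
- If $p\in U$, then $\nu_p$ is $\rho_v$ on the edge bits, times the indicator of one setting of the move bits. That setting is the zero vector if $g(p)=p$, and the $i$th unit vector if $g(p)$ is the $i$th neighbor of $p$.

Each $\nu_p$ takes values in $[-1,1]$ and sums to one. Let $\nu$ be the product of these weights over all blocks, and set

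$$T_r[U,g]=\sum_z\nu(z)\,\tilde A_r(z)\,B_r(y_r).$$

The $\nu$-weighted sum of a monomial of degree at most $d$ factors over the blocks. Each factor is independent of $v$ by Lemma 5.3(3). So $T_r[U,g]$ is independent of $v$, as the notation requires.

For part 1, take $\theta(x)=w_r(x)\,\nu(z(x,y_r))$. Then $|\theta|\le1$. The support condition follows from Lemma 5.3(1) and the choice of move bits.

For part 2, let $\Phi(Z)=T_r[U\setminus Z,g]$ for $Z\subseteq U$. Then $\Phi(U)=A_r(y_r)B_r(y_r)$, and Möbius inversion gives

$$\Phi(U)=\sum_{Y\subseteq U}\ \sum_{Z\subseteq Y}(-1)^{|Y\setminus Z|}\,\Phi(Z).$$

It remains to show that the inner sum vanishes when $|Y|>d$. Consider the contribution of one monomial of $\tilde A_r$. The monomial involves at most $d$ blocks, so it has no variable in some block $p\in Y$. That block contributes the factor one whether or not $p\in Z$. The terms for $Z$ and $Z\cup\{p\}$, with $p\notin Z$, therefore cancel. ∎
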